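\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\LT}{L^2_{\mathcal{F}_T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{\bf A Short Proof of the Maximum Principle for Stochastic Systems with Extended Mixed Delays and Bounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

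\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper gives a short proof of Li and Shi's maximum principle for stochastic systems with point delay, extended distributed delay and extended noisy memory in both the state and the control. The control domain is convex, the coefficients have bounded continuous derivatives, and the kernels are bounded and may be random. We read the adjoint equation as the transpose of the linear map which sends a drift and a diffusion to the state and its delays. An exact formula for the increment of the cost follows. It yields the maximum principle and, under concavity, the verification theorem, with no variational equation or forward Volterra equation. We also show that the adjoint equation is uniquely solvable, which Li and Shi assume. Their adjoint processes are used unchanged under an adaptedness condition that holds whenever the kernel of the distributed state delay is deterministic. Without this condition their statement can fail, as an example shows, and we prove it with the terms containing that kernel corrected.

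\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic maximum principle, extended noisy memory, backward stochastic Volterra integral equation, martingale representation, increment formula

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H20, 34K50

\section{Introduction}

The stochastic maximum principle describes an optimal control through a Hamiltonian and a pair of adjoint processes. Bismut \cite{Bismut73} obtained these processes by duality, identifying an It\^o process with its drift and diffusion. Bensoussan \cite{Bensoussan82} obtained them from the Riesz representation theorem, and Peng \cite{Peng90} treated nonconvex control domains with controlled diffusion.

For \emph{stochastic delay differential equations} (SDDEs, in short), the adjoint equation depends on the future. Hu and Peng \cite{HP96} studied path-dependent systems by a functional analytic method. Chen and Wu \cite{CW10} handled point delays with the anticipated backward equations of Peng and Yang \cite{PY09}. Guatteri and Masiero \cite{GM20} allowed delays given by general measures, and Liu et al.\ \cite{LSW25} worked with the adjoint operator of the path derivative. Meng et al.\ \cite{MSWZ25} rewrote the delayed variational equation as a Volterra equation, so that Yong's theory \cite{Yong08} of \emph{backward stochastic Volterra integral equations} (BSVIEs, in short) could be applied.

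A stochastic integral of the past state is not a continuous function of the path, so it needs separate treatment. Dahl et al.\ \cite{DMOR16} introduced such a \emph{noisy memory} and proved maximum principles for it, with no delay in the control or in the terminal cost. In 2026, Li and Shi \cite{LS26} let noisy memories of both the state and the control enter the model, which is as follows.

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\F,\mathbb{P})$, and let $\mathbb{F}=\{\F_t\}_{t\ge0}$ be its augmented filtration. Fix $0\le t_0<T$, $\delta>0$ and a nonempty convex set $U\subset\R^m$. For a process $w$ on $[t_0-\delta,T]$ and $t\in[t_0,T]$, put
\begin{equation}\label{M}
\M_iw(t):=\Big(w(t),\ w(t-\delta),\ \int_{t_0}^t\phi_i(t,r)w(r)dr,\ \int_{t_0}^t\psi_i(t,r)w(r)dW(r)\Big),\quad i=1,2,
\end{equation}
where the kernels $\phi_1,\psi_1$ are $\R^{n\times n}$-valued and $\phi_2,\psi_2$ are $\R^{m\times m}$-valued. The state $x$, the control $u$ and their \emph{extended mixed delays} are collected in
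\[
X=(x,y,z,\kappa):=\M_1x,\qquad V=(u,\mu,\nu,\lambda):=\M_2u,\qquad \Theta:=(X,V).
\]
The system and the cost functional are
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=b(t,\Theta(t))dt+\sigma(t,\Theta(t))dW(t),\quad t\in[t_0,T],\\
x(t)&=\xi(t),\quad u(t)=\varsigma(t),\quad t\in[t_0-\delta,t_0],
\end{aligned}\right.
\end{equation}
\begin{equation}\label{cost}
J(u)=\E\Big[\int_{t_0}^Tl(t,\Theta(t))dt+h(X(T))\Big].
\end{equation}
The set $\Uad$ consists of the $U$-valued, square-integrable, adapted processes equal to $\varsigma$ on $[t_0-\delta,t_0]$.

\textbf{Problem (P)}: Maximize $J$ over $\Uad$.

The main theorem of \cite{LS26}, Theorem 4.1 there, is the maximum principle for this problem. Its proof differentiates the state with respect to the control and converts the variational equation into a Volterra equation with anticipating coefficients. These coefficients are then decomposed, and eight anticipating terms are dualized one at a time. We know of no other proof. The contributions of the present paper, all under assumption \textbf{(H2.1)} below (bounded continuous derivatives and bounded kernels), are the following.

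(1) The maximum principle is proved without any of those steps. The difference of two trajectories is an exactly linear function of the differences of their drifts and diffusions. We transpose this linear map once and obtain a formula for $J(u)-J(u^\ast)$. A Lipschitz estimate makes its remainder negligible, which proves the maximum principle. Concavity makes the remainder nonpositive, which proves the verification theorem. From stochastic analysis we need only It\^o's isometry and martingale representation.

(2) The adjoint equation has a unique solution. In \cite[Remark 4.1]{LS26} this is assumed unless $\psi_1\equiv0$.

(3) A random kernel $\phi_1$ requires a correction. The argument of \cite{LS26} uses $\int_t^s\phi_1(s,r)dr$ as an It\^o integrand in $t$, which presupposes that
\begin{equation}\label{A}
\mathcal{E}_1(s,t):=\int_t^s\phi_1(s,r)dr\quad\text{is $\F_t$-measurable for all }t_0\le t\le s\le T.
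\end{equation}
This holds if $\phi_1$ is deterministic, and it does not restrict $\psi_1,\phi_2,\psi_2$. Under \eqref{A} our theorem is that of \cite{LS26}, with the same adjoint processes. Without \eqref{A} the printed statement is false in general. Our proof does not use \eqref{A} and gives the corrected statement in that case.

The ingredients are classical. Deriving a maximum principle from an increment formula goes back to Rozonoer \cite{Rozonoer59} in deterministic control, and the same rearrangement of the Hamiltonian is standard in sufficiency proofs such as \cite[Theorem 3.1]{DMOR16}. Viewing adjoint processes as Hilbert space transposes follows \cite{Bismut73,Bensoussan82,HP96}. That martingale representation can replace Malliavin derivatives for noisy memory is noted in \cite[Remark 2]{DMOR16}.

Section 2 gives the assumptions and the Lipschitz estimate, and Section 3 puts the adjoint equation in operator form. Section 4 completes the proofs of the maximum principle and the verification theorem. They do not depend on the later sections: Section 5 solves the adjoint equation, Section 6 contains a game and the counterexample, and Section 7 concludes.

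Tuples and gradients are column vectors, $^\top$ denotes transposition, and $\ind$ is an indicator. The letter $C$ denotes a deterministic constant which may change from line to line.

\section{Problem statement and preliminaries}

Let $\LT$ be the space of square-integrable $\F_T$-measurable random vectors, and let $\LF$ be the space of square-integrable progressively measurable processes on $[t_0,T]$. Dimensions will be clear from the context. Both norms are written $\|\cdot\|$. We set $\ip{v}{w}:=\E\int_{t_0}^T\langle v(t),w(t)\rangle dt$, and $^\dagger$ denotes the adjoint of a bounded operator between these Hilbert spaces.

\textbf{(H2.1)} (i) For each $\Theta=(X,V)\in\R^{4n}\times\R^{4m}$, the coefficients $b,\sigma,l$ are progressively measurable and $h$ is $\F_T$-measurable. They are continuously differentiable in $\Theta$, with uniformly bounded derivatives. Moreover, $b(\cdot,0),\sigma(\cdot,0),l(\cdot,0)\in\LF$ and $h(0)\in\LT$.

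(ii) The kernels $\phi_i(t,r),\psi_i(t,r)$ are uniformly bounded, jointly measurable, and progressively measurable in $r$ for each $t$.

(iii) $\xi$ is deterministic and continuous, and $\varsigma$ is deterministic, $U$-valued and square integrable.

\begin{Remark}
This is (H3.1) of \cite{LS26} without its further growth and continuity requirements. The kernels there belong to spaces denoted by $L^\infty$. The displayed definitions of those spaces mention only first moments, but the estimates in \cite[Proposition 2.1 and Lemma 3.1]{LS26} use a deterministic bound $\bar L$. We therefore read $L^\infty$ in its usual sense, and claim nothing for unbounded kernels. The coefficients are defined for all $V\in\R^{4m}$ because $\nu$ and $\lambda$ need not lie in $U$.
\end{Remark}

\begin{mypro}\label{mrt}
(Martingale representation, see \cite[Section 3.4]{KS91}) For each $F\in\LT$ there is a unique $\nabla F\in\LF$ such that
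$F=\E^{\F_s}[F]+\int_s^T\nabla_tF\,dW(t)$ for all $s\in[t_0,T]$.
\end{mypro}

By the generalized Clark--Ocone formula \cite{AOPU00}, $\nabla_tF=\E^{\F_t}[D_tF]$, where $D$ is the Malliavin derivative. We use this only to translate notation. As in \cite{LS26}, for $t\le r$ and a bounded $\F_r$-measurable matrix $A$, the expression $\E^{\F_t}[AD_rF]$ means $\E^{\F_t}[A\nabla_rF]$.

For $a=(\alpha,\beta)\in\LF$ and $F\in\LT$, define
\[
\I a(s):=\int_{t_0}^s\alpha(t)dt+\int_{t_0}^s\beta(t)dW(t),\qquad
\Gamma_tF:=\big(\E^{\F_t}[F],\nabla_tF\big),
\]
with $\I a(s):=0$ for $s\le t_0$. Conditioning in the first integral and using It\^o's isometry in the second gives
\begin{equation}\label{dual}
\E\langle F,\I a(s)\rangle=\E\int_{t_0}^T\ind_{\{t<s\}}\langle\Gamma_tF,a(t)\rangle dt,\qquad s\le T.
\end{equation}
The maps $\nabla$, $\Gamma$ and the It\^o integral are bounded linear operators between separable $L^2$ spaces. Hence they send square-integrable families, measurable in a parameter, to families of the same kind, and they commute with integration in the parameter. We always take jointly measurable versions, and progressive versions of adapted processes. Each use of Fubini's theorem below is then justified by the Cauchy--Schwarz inequality.

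The central object is the linear map
\[
\K_sa:=\M_1(\I a)(s),\qquad (\K a)(s):=\K_sa,\qquad s\in[t_0,T].
\]
Since the kernels are bounded,
\[
\E|\M_iw(s)|^2\le\E|w(s)|^2+\E|w(s-\delta)|^2+C\,\E\int_{t_0}^s|w(r)|^2dr.
\]
Thus $\M_2$ is bounded on $\LF$, where processes are extended by zero before $t_0$. As $\E|\I a(r)|^2\le C\,\E\int_{t_0}^s|a(t)|^2dt$ for $r\le s$, we also get
\begin{equation}\label{K}
\|\K_sa\|^2\le C\,\E\int_{t_0}^s|a(t)|^2dt,\qquad\text{and hence}\qquad
\|\K a\|_\gamma^2\le\frac{C}{\gamma}\|a\|_\gamma^2\quad(\gamma>0).
\end{equation}
Here $\|a\|_\gamma^2:=\E\int_{t_0}^Te^{-\gamma t}|a(t)|^2dt$ defines an equivalent norm on $\LF$, and $C$ does not depend on $\gamma$.

Write $f:=(b,\sigma)$. Given two controls $u,u^\ast$, a star marks evaluation along $u^\ast$, and $\Delta$ denotes the value along $u$ minus the value along $u^\ast$. For example, $\Delta f(t)=f(t,\Theta(t))-f(t,\Theta^\ast(t))$.

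\begin{mypro}\label{lip}
Let \textbf{(H2.1)} hold. For each $u\in\Uad$, the SDDE \eqref{state} has a unique continuous solution in $\LF$. For $u,u^\ast\in\Uad$ and $s\in[t_0,T]$,
\begin{equation}\label{diff}
\Delta X(s)=\K_s\Delta f,\qquad \Delta V=\M_2\Delta u,\qquad
\|\Delta\Theta\|+\|\Delta X(T)\|\le C\|\Delta u\|.
\end{equation}
\end{mypro}

\begin{proof}
Put $x^0(t):=\xi(t\wedge t_0)$. Then $x$ is such a solution exactly when $x=x^0+\I a$, where $a\in\LF$ satisfies
\[
a=f(\cdot,\M_1x^0+\K a,V).
\]
Since $f$ is Lipschitz, \eqref{K} shows that for large $\gamma$ the right side is a $\frac12$-contraction in $a$ for $\|\cdot\|_\gamma$. This gives existence and uniqueness. For two controls, $\Delta a=\Delta f$, which gives the two identities. Finally, $\|\Delta a\|_\gamma\le\frac12\|\Delta a\|_\gamma+C\|\Delta V\|_\gamma$. So $\|\Delta a\|\le C\|\Delta u\|$, and \eqref{K} gives the estimate.
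\end{proof}

\section{Transform BSVIE into an operator equation}

We first transpose $\K_s$, $\K$ and $\M_2$. For $F=(F^1,F^2,F^3,F^4)\in\LT$, let
\[
k_i(s,r;F):=\phi_i(s,r)^\top F^3+\psi_i(s,r)^\top\nabla_rF^4,\qquad t_0\le r\le s\le T,\quad i=1,2,
\]
so that $\E\int_{t_0}^s|k_i(s,r;F)|^2dr\le C\|F\|^2$. For $t_0\le t\le s\le T$, let
\begin{equation}\label{PQ}
\begin{aligned}
P(s,t;F)&:=F^1+\ind_{\{t<s-\delta\}}F^2+\int_t^sk_1(s,r;F)dr,\\
Q(s,t;F)&:=\nabla_tF^1+\ind_{\{t<s-\delta\}}\nabla_tF^2+\int_t^s\nabla_t\big[k_1(s,r;F)\big]dr.
\end{aligned}
\end{equation}

\begin{mylem}\label{transpose}
Let \textbf{(H2.1)} hold. For $F\in\LT$ and $Y,G\in\LF$,
\begin{gather}
(\K_s^\dagger F)(t)=\ind_{\{t<s\}}\big(\E^{\F_t}[P(s,t;F)],\,Q(s,t;F)\big),\qquad
\K^\dagger Y=\int_{t_0}^T\K_s^\dagger Y(s)ds,\label{Kdag}\\
(\M_2^\dagger G)(t)=G^1(t)+\E^{\F_t}\Big[G^2(t+\delta)\ind_{[t_0,T-\delta)}(t)+\int_t^Tk_2(s,t;G(s))ds\Big].\label{Mdag}
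\end{gather}
\end{mylem}

\begin{proof}
Let $w\in\LF$, with $w(s)$ and $w(s-\delta)$ square integrable. Applying \eqref{dual} to the stochastic integral in \eqref{M} gives
\begin{equation}\label{pair}
\E\langle F,\M_iw(s)\rangle=\E\langle F^1,w(s)\rangle+\E\langle F^2,w(s-\delta)\rangle+\int_{t_0}^s\E\langle k_i(s,r;F),w(r)\rangle dr.
\end{equation}
Take $i=2$ and $F=G(s)$, and integrate in $s$. Shifting time in the second term, exchanging the integrals in the third, and conditioning gives \eqref{Mdag}.

Now take $i=1$ and $w=\I a$, and apply \eqref{dual} to each of the three pairings in \eqref{pair}. By Fubini's theorem,
\[
\E\langle F,\K_sa\rangle=\E\int_{t_0}^s\Big\langle\Gamma_tF^1+\ind_{\{t<s-\delta\}}\Gamma_tF^2+\int_t^s\Gamma_t\big[k_1(s,r;F)\big]dr,\ a(t)\Big\rangle dt.
\]
This is the first formula in \eqref{Kdag}. The second follows on taking $F=Y(s)$ and integrating in $s$.
\end{proof}

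Fix $u^\ast\in\Uad$. Let $b_X^\ast,\sigma_X^\ast,f_X^\ast$ be the Jacobians in $X$ and $l_X^\ast$ the gradient in $X$ along $\Theta^\ast$, and let $h_X^\ast:=h_X(X^\ast(T))$. For $Y\in\LF$, define
\begin{equation}\label{pq}
\begin{aligned}
\tilde p(t)&:=P(T,t;h_X^\ast)+\int_t^TP(s,t;Y(s))ds,\qquad p(t):=\E^{\F_t}[\tilde p(t)],\\
q(t)&:=Q(T,t;h_X^\ast)+\int_t^TQ(s,t;Y(s))ds.
\end{aligned}
\end{equation}
The adjoint equation is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
(a)\ \ \eta(t)&=h_X^\ast-\int_t^T\zeta(s)dW(s),\\
(b)\ Y(t)&=l_X^\ast(t)+b_X^\ast(t)^\top\tilde p(t)+\sigma_X^\ast(t)^\top q(t)-\int_t^TZ(t,s)dW(s),\\
(c)\ Y(t)&=\E^{\F_{t_0}}[Y(t)]+\int_{t_0}^tZ(t,s)dW(s).
\end{aligned}\right.
\end{equation}
A solution consists of $\R^{4n}$-valued $\eta,\zeta,Y\in\LF$ and $Z\in L^2([t_0,T];\LF)$ satisfying \eqref{adjoint} for a.e.\ $t$. The Hamiltonian is
\[
\Ham(t,\Theta):=l(t,\Theta)+\langle b(t,\Theta),p(t)\rangle+\langle\sigma(t,\Theta),q(t)\rangle.
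\]
Compare \eqref{pq} with \eqref{Kdag}, and take $\E^{\F_t}$ in (b). We find that every solution satisfies
\begin{equation}\label{operator}
(p,q)=\K_T^\dagger h_X^\ast+\K^\dagger Y\in\LF,\qquad Y=l_X^\ast+(f_X^\ast)^\top(p,q)=\Ham_X^\ast.
\end{equation}
Section 4 uses nothing else about the adjoint equation.

\begin{Remark}\label{dictionary}
Under \eqref{A}, equation \eqref{adjoint} and the pair $(p,q)$ are those of \cite[Section 4]{LS26}. Indeed, (a) and (c) say that
\[
\eta(t)=\E^{\F_t}[h_X^\ast],\qquad \zeta(t)=\nabla_th_X^\ast,\qquad Z(s,t)=\nabla_tY(s)\quad(t<s),
\]
and $D_t\eta(t)$ in \cite{LS26} stands for $\zeta(t)$. The data there are $\mathbb{H}^\top=h_X^\ast$, $\mathbb{L}^\top=l_X^\ast$, and the matrices given by
\[
\mathbb{A}_1(s,t)^\top F=b_X^\ast(t)^\top\big[F^1+\ind_{\{t<s-\delta\}}F^2+\mathcal{E}_1(s,t)^\top F^3\big],\qquad
\hat{\mathbb{A}}_2(t)^\top F=b_X^\ast(t)^\top F^4,
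\]
together with $\mathbb{C}_1,\hat{\mathbb{C}}_2$, which have $\sigma$ in place of $b$. After substitution the formulas agree term by term, except that \cite{LS26} has
\begin{equation}\label{change}
\begin{aligned}
\mathcal{E}_1(T,t)^\top\E^{\F_t}[h_z^\ast]&\quad\text{in place of}\quad\E^{\F_t}\big[\mathcal{E}_1(T,t)^\top h_z^\ast\big]&&\text{in }p,\\
\mathcal{E}_1(s,t)^\top\nabla_tF^3&\quad\text{in place of}\quad\int_t^s\nabla_t\big[\phi_1(s,r)^\top F^3\big]dr&&\text{in }Q.
\end{aligned}
\end{equation}
For deterministic $\phi_1$ the two sides plainly coincide. They also coincide under \eqref{A}. This is clear for the first line. For the second, Proposition \ref{mrt} gives $\nabla_t[AF]=A\nabla_tF$ for a.e.\ $t>r$ whenever $A$ is bounded and $\F_r$-measurable. So the integrand in \eqref{change} has integral $\mathcal{E}_1(s,t_0)^\top\nabla_tF^3$ over $r\in[t_0,s]$, and integral $\int_{t_0}^t\phi_1(s,r)^\top dr\,\nabla_tF^3$ over $r\in[t_0,t]$. Subtracting gives the claim. Section \ref{example} shows that without \eqref{A} the expressions on the left cannot be kept.
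\end{Remark}

\section{Stochastic optimal control problem with extended mixed delays}

\subsection{Stochastic maximum principle}

Let $g:=\M_2^\dagger\Ham_V^\ast\in\LF$. By \eqref{Mdag},
\begin{equation}\label{g}
\begin{aligned}
g(t)=\Ham_u^\ast(t)+\E^{\F_t}\Big[&\Ham_\mu^\ast(t+\delta)\ind_{[t_0,T-\delta)}(t)+\int_t^T\phi_2(s,t)^\top\Ham_\nu^\ast(s)ds\\
&+\int_t^T\psi_2(s,t)^\top D_t\Ham_\lambda^\ast(s)ds\Big],
\end{aligned}
\end{equation}
which is the process in the maximum condition of \cite[Theorem 4.1]{LS26}.

\begin{mylem}\label{increment}
Let \textbf{(H2.1)} hold, let $u^\ast\in\Uad$, and let $(\eta,\zeta,Y,Z)$ solve \eqref{adjoint}. Then, for every $u\in\Uad$,
\begin{equation}\label{incr}
J(u)-J(u^\ast)=\ip{g}{u-u^\ast}+R(u),
\end{equation}
where
\[
R(u):=\E\int_{t_0}^T\big[\Delta\Ham(t)-\langle\Ham_\Theta^\ast(t),\Delta\Theta(t)\rangle\big]dt+\E\big[\Delta h-\langle h_X^\ast,\Delta X(T)\rangle\big]
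\]
and $\Delta\Ham(t)=\Ham(t,\Theta(t))-\Ham(t,\Theta^\ast(t))$, with the same pair $(p,q)$ in both terms.
\end{mylem}

\begin{proof}
By \eqref{operator} and \eqref{diff},
\[
\ip{(p,q)}{\Delta f}=\E\langle h_X^\ast,\K_T\Delta f\rangle+\ip{Y}{\K\Delta f}
=\E\langle h_X^\ast,\Delta X(T)\rangle+\ip{\Ham_X^\ast}{\Delta X}.
\]
Since $\Delta l=\Delta\Ham-\langle(p,q),\Delta f\rangle$, it follows that $J(u)-J(u^\ast)=R(u)+\ip{\Ham_V^\ast}{\Delta V}$. The last term equals $\ip{\Ham_V^\ast}{\M_2\Delta u}=\ip{g}{\Delta u}$.
\end{proof}

\begin{mythm}\label{SMP}
(Stochastic maximum principle) Let \textbf{(H2.1)} hold and let $u^\ast$ be optimal for \textbf{Problem (P)}. Let $(\eta,\zeta,Y,Z)$ solve \eqref{adjoint}, and define $(p,q)$ by \eqref{pq} and $g$ by \eqref{g}. Then
\begin{equation}\label{max}
\langle g(t),v-u^\ast(t)\rangle\le0,\qquad\forall v\in U,\quad a.e.\ t\in[t_0,T],\ \mathbb{P}\text{-}a.s.
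\end{equation}
\end{mythm}

\begin{proof}
Fix $u\in\Uad$. For $0<\rho\le1$ the control $u^\rho:=u^\ast+\rho(u-u^\ast)$ is admissible, because $U$ is convex. Let $\Delta$ refer to $u^\rho$ and $u^\ast$. By \eqref{diff}, $\|\Delta\Theta\|+\|\Delta X(T)\|\le C\rho$. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\[
|R(u^\rho)|\le C\rho\int_0^1\Big(\big\|\Ham_\Theta(\cdot,\Theta^\ast+\theta\Delta\Theta)-\Ham_\Theta^\ast\big\|+\big\|h_X(X^\ast(T)+\theta\Delta X(T))-h_X^\ast\big\|\Big)d\theta.
\]
As $\rho\to0$, the two differences inside the norms tend to zero in measure, since the derivatives are continuous. They are bounded by $C(1+|p|+|q|)\in\LF$ and by $C$, respectively. By dominated convergence, $R(u^\rho)=o(\rho)$. Hence \eqref{incr} and optimality give $\rho\ip{g}{u-u^\ast}+o(\rho)\le0$, that is,
\begin{equation}\label{vi}
\ip{g}{u-u^\ast}\le0,\qquad\forall u\in\Uad.
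\end{equation}

For $v\in U$, let $S$ be the progressive set of those $(t,\omega)$ with $t>t_0$ and $\langle g(t),v-u^\ast(t)\rangle>0$. The control $v\ind_S+u^\ast\ind_{S^c}$ is admissible, so \eqref{vi} forces $S$ to be a $dt\otimes d\mathbb{P}$-null set. Letting $v$ run through a countable dense subset of $U$ gives \eqref{max}, with one null set for all $v$.
\end{proof}

\subsection{Verification theorem}

\textbf{(H4.1)} Almost surely, $h$ is concave and $\Ham(t,\cdot)$ is concave for a.e.\ $t$.

\begin{mythm}\label{verification}
(Verification theorem) Let \textbf{(H2.1)} hold, let $u^\ast\in\Uad$, and let $(\eta,\zeta,Y,Z)$ solve \eqref{adjoint}. If \textbf{(H4.1)} and \eqref{max} hold, then $u^\ast$ is optimal for \textbf{Problem (P)}.
\end{mythm}

\begin{proof}
On the right side of \eqref{incr}, the first term is nonpositive by \eqref{max} and the second by concavity.
\end{proof}

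\begin{Remark}
By Remark \ref{dictionary}, Theorems \ref{SMP} and \ref{verification} give Theorems 4.1 and 4.2 of \cite{LS26} as printed whenever \eqref{A} holds. For every other bounded $\phi_1$ they give the same conclusions after the replacement \eqref{change}.
\end{Remark}

\section{Solvability of the BSVIE}

The operator form \eqref{operator} also shows that the adjoint processes always exist.

\begin{mythm}\label{exist}
Let \textbf{(H2.1)} hold. For every $u^\ast\in\Uad$, equation \eqref{adjoint} has a unique solution.
\end{mythm}

\begin{proof}
Let $\mathcal{B}$ be multiplication by the bounded process $f_X^\ast$. Eliminating $(p,q)$ turns \eqref{operator} into
\begin{equation}\label{Yeq}
(\mathrm{Id}-\K\mathcal{B})^\dagger Y=l_X^\ast+\mathcal{B}^\dagger\K_T^\dagger h_X^\ast.
\end{equation}
By \eqref{K}, $\K\mathcal{B}$ is a strict contraction for $\|\cdot\|_\gamma$ when $\gamma$ is large. So $\mathrm{Id}-\K\mathcal{B}$ has a bounded inverse on $\LF$, and so does its adjoint. Thus \eqref{Yeq} has exactly one solution $Y\in\LF$.

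For this $Y$ we have $\E\int_{t_0}^T|\tilde p(t)|^2dt<\infty$, since $\|P(s,t;F)\|\le C\|F\|$. Set $\eta(t):=\E^{\F_t}[h_X^\ast]$, $\zeta:=\nabla h_X^\ast$, and
\[
Z(t,s):=\nabla_sY(t)\quad(s<t),\qquad Z(t,s):=\nabla_s\big[b_X^\ast(t)^\top\tilde p(t)\big]\quad(s\ge t).
\]
Then (a) and (c) hold. Moreover, $\int_t^TZ(t,s)dW(s)=b_X^\ast(t)^\top(\tilde p(t)-p(t))$, so (b) follows from \eqref{operator}. Conversely, any solution satisfies \eqref{Yeq}. This determines $Y$, and then $\eta,\zeta,Z$ are determined by Proposition \ref{mrt}.
\end{proof}

\section{Applications}

\subsection{Nonzero-sum stochastic differential game}

In the game of \cite[Section 6.1]{LS26}, the coefficients depend on $(X,V_1,V_2)$, where $V_j$ collects the control of Player $j$ and its delays. Player $j$ has a convex control domain and maximizes a functional of the form \eqref{cost}. Suppose that \textbf{(H2.1)} holds in the variables $(X,V_1,V_2)$. Freezing the control of one player leaves \textbf{Problem (P)} for the other. Its random coefficients still satisfy \textbf{(H2.1)}, because the frozen $V_j$ belongs to $\LF$.

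Hence, by Theorems \ref{SMP} and \ref{exist}, at a Nash equilibrium each player has unique adjoint processes and satisfies \eqref{max}. Conversely, by Theorem \ref{verification}, an admissible pair of controls is a Nash equilibrium if \eqref{max} and \textbf{(H4.1)} hold for both players.

\subsection{A solvable example with a random kernel}\label{example}

This example shows that \cite[Theorem 4.1]{LS26} can fail as printed when \eqref{A} fails. Take $n=m=1$, $[t_0,T]=[0,1]$, $U=\R$, $\xi=\varsigma=0$ and $\psi_1=\phi_2=\psi_2=0$. Let
\[
\phi_1(t,r):=e^{r/2}\sin W(r)=\int_0^re^{s/2}\cos W(s)\,dW(s),\qquad c(t):=(1-t)e^{t/2}\cos W(t),
\]
\[
b:=0,\qquad\sigma:=\sin u,\qquad l:=-c(t)\sin u-2\sin^2u,\qquad h:=\sin z.
\]
The kernel is bounded and progressive. The coefficients vanish at the origin and are bounded together with their derivatives. So both \textbf{(H2.1)} and (H3.1) of \cite{LS26} hold.

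For any control, $x(r)=\int_0^r\sin u(t)dW(t)$, and It\^o's isometry gives
\[
\E[z(1)]=\E\int_0^1c(t)\sin u(t)dt,\qquad \E[z(1)^2]\le e\,\E\int_0^1\sin^2u(t)dt.
\]
Since $\sin z\le z+z^2/2$, we obtain
\[
J(u)\le\Big(\frac e2-2\Big)\E\int_0^1\sin^2u(t)dt\le0=J(0).
\]
Thus $u^\ast=0$ is optimal. Along it, $h_X^\ast=(0,0,1,0)$, while $b_X^\ast,\sigma_X^\ast,l_X^\ast$ vanish. So $\eta=h_X^\ast$, $\zeta=Y=Z=0$ solves both \eqref{adjoint} and the adjoint equation of \cite{LS26}. Also $g=\Ham_u^\ast=q-c$, so the maximum condition says that $q=c$.

The formula of \cite{LS26} for $q$ is linear in $(\zeta,Z)$. It gives $q=0$, and the maximum condition fails. Formula \eqref{pq} gives $q(t)=\int_t^1\nabla_t[\phi_1(1,r)]dr=c(t)$, in agreement with Theorem \ref{SMP}.

\section{Concluding remarks}

For a convex control domain, bounded continuous derivatives and bounded kernels, the maximum principle and the verification theorem with extended mixed delays both follow from the increment formula \eqref{incr}. The state is never differentiated with respect to the control. The form of the delays enters only through the elementary bounds of Section 2 and the transposition in Lemma \ref{transpose}, and the same two facts make the adjoint BSVIE uniquely solvable. Nonconvex control domains are not treated here, since for spike variations the remainder $R$ is in general no longer negligible.

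\end{document}
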